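# On the Convex Bodies Whose Efficient Sets Are Contractible for Every Pointed Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phu (2005) proved that the efficient set $E(A|C)$ of a nonempty compact convex set $A\subset\mathbb R^2$ is a point or an arc for every nontrivial pointed convex cone $C$, even if $C$ is not closed and $\overline C$ is not pointed. We determine the compact convex sets $A\subset\mathbb R^n$ with nonempty interior to which this theorem extends. The set $E(A|C)$ is contractible for every pointed convex cone if and only if it is closed for every simplicial cone, and if and only if $A$ is a P-set in the sense of Balashov. In this case, all efficient sets are retracts of $A$. It suffices that the reduced singular homology of all efficient sets vanishes up to degree $n-3$, which is no restriction for $n=2$, and this degree is optimal for each $n\ge3$. For $n\ge 3$, all efficient sets are topological closed balls if and only if $A$ is smooth and strictly convex. As an application, the Pareto and weak Pareto solution sets of problems with convex real-analytic objectives and constraints are retracts of the feasible set, provided the latter is nonempty and bounded.

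## 1. Old and New Theorems on Efficient Sets

Let $A\subset\mathbb R^n$, and let $C\subset\mathbb R^n$ be a convex cone which is *pointed*, i.e., $C\cap(-C)=\{0\}$. The *efficient set* of $A$ w.r.t. $C$ is
$$E(A|C)=\{x\in A:\ x-c\notin A\ \text{ for all } c\in C\setminus\{0\}\}.$$
Cones are not assumed to be closed. A cone is *simplicial* if it is the image of $\mathbb R^n_+$ under a linear automorphism. A *convex body* is a compact convex set with nonempty interior. A *cell* is a space homeomorphic to a closed Euclidean ball of some dimension $k\ge 0$.

The planar case was treated by Luc [9], by Huy, Phuong, and Yen [8], and by Huy [7] for cones with pointed closure. Phu removed this restriction.

**Theorem 1.** [13] *Let $A\subset\mathbb R^2$ be closed and convex, let $C\ne\{0\}$ be a pointed convex cone, and let $A\cap(a-C)$ be bounded for some $a\in A$. Then $E(A|C)$ is homeomorphic to a nonempty closed interval, which is bounded if $A$ is.*

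As explained in [13], this generality matters: the cones which describe solution sets in the decision space often have lines in their closure. So do lexicographic cones. In higher dimensions, the classical result concerns closed cones.

**Theorem 2.** (Peleg [12] for $\mathbb R^n_+$, Luc [9]) *If $A\subset\mathbb R^n$ is nonempty, compact, and convex, and $C$ is a closed pointed convex cone with nonempty interior, then $E(A|C)$ is contractible.*

Closed cones are also assumed in the arcwise connectedness theorem of Makarov and Rachkovski [10]. For the cones admitted in Theorem 1, even connectedness fails in $\mathbb R^3$. Let $A$ be the convex hull of the disc $\{x_1^2+x_2^2\le1,\ x_3=0\}$ and the point $(-1,0,-1)$. Sets of this kind were used by Arrow, Barankin, and Blackwell [1] to show that efficient sets need not be closed. For $C=\{c:c_1>|c_2|\}\cup\{(0,0,t):t\ge0\}$, we get
$$E(A|C)=\{(-\cos\theta,\sin\theta,0):0<|\theta|\le\pi/4\}\cup\{(-1,0,-1)\},$$
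which has three components.

Which convex sets, then, behave as well as planar ones for all pointed cones? The answer is given by the following condition.

**(P)** *If $x\in A$, $x+q\in A$, and $0<t<1$, then $x'+tq\in A$ for all $x'\in A$ sufficiently close to $x$.*

For a compact convex set $A$ and $q\neq0$, let $B_q$ be the orthogonal projection of $A$ onto $q^\perp$, and put
$$h_q(w)=\min\{s:\ w+sq\in A\},\qquad w\in B_q .$$
This function is convex and lower semicontinuous. Moreover,
$$A\text{ satisfies (P)}\iff h_q\text{ is continuous on }B_q\text{ for every }q\ne0. \tag{1}$$
Indeed, if $w_k\to w$ and $h_q(w_k)\to s>h_q(w)$, then (P) fails at $w+sq$. Conversely, let $h_q$ be continuous, and let $x=w+sq$ and $x-q$ belong to $A$. Then $h_q(w')<s'-t$ for all $x'=w'+s'q\in A$ near $x$, so that $x'-tq\in A$.

Compact convex sets with the right-hand property in (1) were introduced by Balashov [2] under the name *P-sets*, and were used in selection theory [3]. Strictly convex bodies satisfy (P), and (P) is preserved by finite intersections. It also holds for $\{x:g(x)\le0\}$ whenever $g$ is convex and real-analytic on $\mathbb R^n$, by an argument familiar from parametric optimization [4]. Namely, either $g(x+tq)<0$, or $g$ vanishes on the whole line $x+\mathbb Rq$. In the latter case, $g$ is constant on every parallel line [14, Section 8]. In particular, polytopes and balls satisfy (P).

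Our main theorem shows that closedness and contractibility of efficient sets become the same property once they are required for all cones.

**Theorem 3.** *For a convex body $A\subset\mathbb R^n$, $n\ge2$, the following are equivalent.*

(a) *$A$ satisfies* (P).

(b) *$E(A|C)$ is a retract of $A$ for every pointed convex cone $C$.*

(c) *$E(A|C)$ is contractible for every pointed convex cone $C$.*

(d) *For every pointed convex cone $C$, the reduced singular homology groups $\widetilde H_j(E(A|C);\mathbb Z)$ vanish for $0\le j\le n-3$.*

(e) *$E(A|C)$ is closed for every simplicial cone $C$.*

*The implication* (a)$\Rightarrow$(b) *holds for all nonempty compact convex sets.*

For $n=2$, condition (d) is void. Hence, for $C\ne\{0\}$, the set $E(A|C)$ is a retract of $A$ lying in the curve $\partial A$, i.e., a point or an arc. This recovers the compact case of Theorem 1 and explains why it needs no further hypothesis on $A$. For $n=3$, condition (d) is arcwise connectedness. The next result shows that (d) is sharp in every dimension.

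**Theorem 4.** *For each $n\ge4$, there is a convex body $A\subset\mathbb R^n$ violating* (P) *such that $E(A|C)$ is $(n-4)$-connected for every pointed convex cone $C$. In $\mathbb R^3$, there is a convex body violating* (P) *such that $E(A|C)$ is nonempty and connected for every pointed convex cone $C$.*

The compact case of Theorem 1 can also be read as saying that all efficient sets are cells. Outside the plane, this is much more restrictive.

**Theorem 5.** *Let $A\subset\mathbb R^n$, $n\ge3$, be a convex body. Then $E(A|C)$ is a cell for every pointed convex cone $C$ if and only if $A$ is strictly convex and smooth, the latter meaning that each boundary point has only one supporting hyperplane.*

Theorem 3 has the following consequence for solution sets.

**Corollary 6.** *Let $f_1,\dots,f_m,g_1,\dots,g_p$ be convex real-analytic functions on $\mathbb R^k$, and let $D=\{x:g_i(x)\le0\text{ for all }i\}$ be nonempty and bounded. Let $C\subset\mathbb R^m$ be a pointed convex cone with $(C\setminus\{0\})+\mathbb R^m_+\subset C\setminus\{0\}$. Then*
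$$S=\{x\in D:\ f(x)-f(x')\notin C\setminus\{0\}\text{ for all }x'\in D\}$$
*is a retract of $D$. In particular, $S$ is compact, contractible, and locally contractible.*

*Proof.* Take $M\ge\max_i\max_D f_i$. The compact convex set
$$A=\{(x,s):x\in D,\ f_i(x)\le s_i\le M\text{ for all }i\}$$
satisfies (P). Theorem 3 gives a retraction $r$ of $A$ onto its efficient set w.r.t. $(\mathbb R^k\times(C\setminus\{0\}))\cup\{0\}$. By the hypothesis on $C$, if $(x,s)$ is efficient then $x\in S$, and if $x\in S$ then $(x,f(x))$ is efficient. So the first component of $r(x,f(x))$ retracts $D$ onto $S$. ∎

The corollary covers the Pareto, weak Pareto, and lexicographic orders. For convex polynomial problems, Hieu [6] recently proved connectedness of the weak solution set without boundedness. Corollary 6 needs boundedness, but it admits more general data and orders and has a stronger conclusion.

## 2. Proof of Theorem 3

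The implications (b)$\Rightarrow$(c)$\Rightarrow$(d) and (b)$\Rightarrow$(e) are obvious. Steps 1–3 prove (a)$\Rightarrow$(b). In these steps, $A$ is any nonempty compact convex set satisfying (P), $C$ is a pointed convex cone, and $E=E(A|C)$. By an *$R_\delta$-set* we mean the intersection of a decreasing sequence of compact retracts of $\mathbb R^n$. Such a set is nonempty and compact.

*Step 1: $E$ is an $R_\delta$-set.* Suppose first that $C$ is closed. We use the classical device of minimizing over sections (cf. [9, 12]). Choose a linear functional $l$ with $l(c)\ge|c|$ on $C$, and $M>2\max_{z\in A}|z|$. The function $g(z)=|z|^2+Ml(z)$ is strictly convex, and $g(z-c)<g(z)$ whenever $z,z-c\in A$ and $c\in C\setminus\{0\}$. Let $r(x)$ be the minimizer of $g$ on $A\cap(x-C)$. Then $r(A)\subset E$, and $r$ is the identity on $E$.

Let $x_i\to x$ in $A$ and $r(x_i)\to z$. Then $z\in A\cap(x-C)$. Put $c=x-r(x)$. For $0<t<1$, condition (P) gives $x_i-tc\in A$ for large $i$, whence $g(z)\le g(x-tc)$. Letting $t\uparrow1$ yields $z=r(x)$. Thus $r$ is continuous. So $E$ is a retract of $A$, and hence of $\mathbb R^n$.

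Now let $C$ be arbitrary; we may assume $E\ne A$. For $x\in A\setminus E$, choose $c\in C\setminus\{0\}$ with $x-2c\in A$. By (P), $x'-c\in A$ for all $x'\in A$ near $x$. By the Lindelöf property, there are $c_1,c_2,\ldots\in C\setminus\{0\}$ such that each $x\in A\setminus E$ satisfies $x-c_k\in A$ for some $k$. The convex cones $C_k$ generated by $c_1,\dots,c_k$ are closed and pointed, and the retracts $E(A|C_k)$ decrease to $E$.

*Step 2: Localization by enlarging the cone.* We show that each $x\in E$ has arbitrarily small neighborhoods in $E$ which are $R_\delta$-sets. Fix $\varepsilon>0$ and put
$$N=\{z\in A:|z-x|\le\varepsilon\},\qquad \Sigma=\{z\in A:|z-x|=\varepsilon\}.$$
The set $N$ satisfies (P). Passing from $A$ to $N$ may create new efficient points on $\Sigma$. We remove them by changing the cone.

Let $z\in\Sigma$ and $q=(z-x)/2$. By (P) at $z$, all $z'\in A$ near $z$ satisfy $z'-q\in A$ and $|z'-q-x|<\varepsilon$. By compactness, there are finitely many vectors $q_i$ with $x+2q_i\in A$ such that
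$$\text{for each }z\in\Sigma\text{ there is }i\text{ with }\ z-q_i\in A,\quad |z-q_i-x|<\varepsilon. \tag{2}$$
Let $Q$ be the convex cone generated by the $q_i$, with $Q=\{0\}$ if $\Sigma=\emptyset$. Write
$$T(z)=\{v:z+tv\in A\text{ for some }t>0\}.$$
This is a convex cone, and a point $z\in A$ belongs to $E$ exactly when $T(z)\cap(-C)=\{0\}$. By (P) at $x$, there is a neighborhood $V\subset N$ of $x$ in $A$ such that $Q\subset T(x')$ for all $x'\in V$. Define
$$C'=\big((C\setminus\{0\})+Q\big)\cup\{0\}.$$
The set $(C\setminus\{0\})+Q$ is closed under addition and multiplication by positive scalars. It does not contain $0$, because $Q\subset T(x)$ and $x\in E$. Hence $C'$ is a pointed convex cone containing $C$. We claim that
$$E\cap V\subset E(N|C')\subset E. \tag{3}$$

If $x'\in V$ and $x'-c-q\in N$ with $c\in C\setminus\{0\}$ and $q\in Q$, then $-c=(-c-q)+q\in T(x')$, so $x'\notin E$. This proves the first inclusion.

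For the second, let $z\in N$ and $z-c\in A$ with $c\in C\setminus\{0\}$. If $z\notin\Sigma$, then $z-tc\in N$ for small $t>0$. If $z\in\Sigma$, take $i$ from (2). Then
$$z-\big(tc+(1-t)q_i\big)=t(z-c)+(1-t)(z-q_i)\in N$$
for small $t>0$. In both cases $z\notin E(N|C')$.

By (3) and Step 1, $E(N|C')$ is a neighborhood of $x$ in $E$ which is an $R_\delta$-set of diameter at most $2\varepsilon$.

*Step 3: Construction of the retraction.* This step is a successive approximation argument of a kind standard in the theory of retracts [5]. Let $Z^\eta$ denote the closed $\eta$-neighborhood of a set $Z$ in $\mathbb R^n$. All maps are continuous.

(i) *For each $\varepsilon>0$ there is $\delta(\varepsilon)>0$ with the following property. For each $\eta>0$ there is $\theta=\theta(\varepsilon,\eta)>0$ such that every map from the boundary of a simplex into $E^\theta$, with image of diameter at most $\delta(\varepsilon)$, extends to a map of the simplex into $E^\eta$ with image of diameter at most $\varepsilon$.*

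By Step 2, $E$ is covered by the interiors in $E$ of finitely many $R_\delta$-sets $Z_i\subset E$ of diameter at most $\varepsilon/2$. Choose $\delta$ so that every subset of $E$ of diameter at most $3\delta$ lies in some $Z_i$. We may assume $\eta\le\varepsilon/4$. Choose retractions $r_i$ of $\mathbb R^n$ onto sets between $Z_i$ and $Z_i^\eta$. Then choose $\theta\le\min\{\delta,\eta/2\}$ such that $|r_i(x)-x|\le\eta/2$ on $Z_i^\theta$ for all $i$.

A map $f$ as in (i) takes its values in some $Z_i^\theta$. The linear homotopy from $f$ to $r_i\circ f$ stays in $Z_i^\eta$. The map $r_i\circ f$ extends over the simplex within $Z_i^\eta$, since we can compose $r_i$ with any extension of $f$ into $\mathbb R^n$. As $\operatorname{diam}Z_i^\eta\le\varepsilon$, this proves (i).

(ii) *For each $\varepsilon>0$ there is $\alpha\in(0,\varepsilon]$ such that, for each $\eta>0$, some map $\varphi:E^\alpha\to E^\eta$ fixes $E$ pointwise and moves no point by more than $2\varepsilon$.*

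Put $\varepsilon_n=\varepsilon$ and $\eta_n=\eta$. For $j=n,\dots,1$, put
$$\varepsilon_{j-1}=\tfrac12\min\{\varepsilon_j,\delta(\varepsilon_j)\},\qquad \eta_{j-1}=\min\{\eta_j,\theta(\varepsilon_j,\eta_j)\}.$$
The number $\alpha=\varepsilon_0/5$ does not depend on $\eta$. Triangulate $\mathbb R^n$ with mesh at most $\min\{\alpha,\eta_0\}$, and consider the simplices meeting $E^\alpha$ together with their faces. Let $\varphi$ be the identity on the simplices meeting $E$ and on their faces, and send every other vertex to a nearest point of $E$. Each vertex moves by at most $2\alpha$. So the ends of every edge are mapped into $E^{\eta_0}$, at distance at most $\varepsilon_0$ from each other.

Using (i) for $j=1,\dots,n$, extend $\varphi$ over the remaining $j$-simplices so that each image lies in $E^{\eta_j}$ and has diameter at most $\varepsilon_j$. This is possible because the image of the boundary lies in $E^{\eta_{j-1}}$ and has diameter at most $2\varepsilon_{j-1}$. Finally, $|\varphi(x)-x|\le\varepsilon+3\alpha\le2\varepsilon$, which proves (ii).

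Let $\alpha_k$ correspond to $\varepsilon=2^{-k}$ in (ii), and choose $\varphi_k:E^{\alpha_k}\to E^{\alpha_{k+1}}$ accordingly for $k\ge1$. By Step 1, there is a map $\varphi_0:\mathbb R^n\to E^{\alpha_1}$ fixing $E$ pointwise. The maps $\varphi_k\circ\dots\circ\varphi_0$ converge uniformly to a retraction of $\mathbb R^n$ onto $E$. Hence (a) implies (b).

*Step 4: (d) implies (a).* Fix $q\ne0$. Let $\pi$ be the orthogonal projection onto $H=q^\perp$, and write $B=B_q$ and $h=h_q$. After a translation, $0$ is interior to $B$ in $H$. We shall cover the graph
$$G=\{w+h(w)q:\ w\in\partial B\}$$
by one singular cycle, which forces it to be compact.

Let $y_1,\dots,y_n\in H$ be the vertices of an $(n-1)$-simplex having $0$ in its interior. For a nonempty proper subset $I$ of $[n]=\{1,\dots,n\}$, put
$$C_I=\{c:\langle y_i,c\rangle>0\text{ for all }i\in I\}\cup\{tq:t\ge0\},\qquad E_I=E(A|C_I),$$
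$$U_I=\{w\in H:\langle y_i,w\rangle<0\text{ for some }i\in I\}.$$
Each $C_I$ is a pointed convex cone, and both $E_I$ and $U_I$ increase with $I$. The vectors $y_i$, $i\in I$, are linearly independent. So there are arbitrarily short $d\in H$ with $\langle y_i,d\rangle>0$ for all $i\in I$.

We have
$$E_I\subset G,\qquad \pi(E_I)\subset U_I. \tag{4}$$
Indeed, a point $x\in E_I$ lies on the graph of $h$ because $q\in C_I$. If $\pi(x)$ were interior to $B$, then a point of $A$ over $\pi(x)-d$ would dominate $x$. If $\pi(x)\notin U_I$, then a point of $A$ over $-d$ would dominate $x$.

The set $U_I$ omits $0$ and is star-shaped about $-d$. It contains the simplex $\sigma_I=\operatorname{conv}\{-y_i:i\in I\}$, because a point $w=-\sum\lambda_iy_i$ of this simplex satisfies $\sum\lambda_i\langle y_i,w\rangle=-|w|^2<0$.

Minimizing first $\langle y_i,\cdot\rangle$ and then $\langle q,\cdot\rangle$ over $A$ gives a point $z_{\{i\}}\in E_{\{i\}}$. For $I=\{i_0<\dots<i_k\}$ with $1\le k\le n-2$, choose inductively a singular $k$-chain $z_I$ in $E_I$ such that
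$$\partial z_I=\sum_{\nu=0}^k(-1)^\nu z_{I\setminus\{i_\nu\}}.$$
This is possible by (d), since the right side is a reduced cycle in $E_I$ of degree $k-1\le n-3$. Then
$$z=\sum_{i=1}^n(-1)^{i-1}z_{[n]\setminus\{i\}}$$
is a reduced $(n-2)$-cycle in $G$.

By (4), the augmentation-preserving chain maps $I\mapsto\pi(z_I)$ and $I\mapsto\sigma_I$ are both carried by the contractible sets $U_I\subset H\setminus\{0\}$. By the acyclic carrier theorem [11, Section 13], they are chain homotopic in $H\setminus\{0\}$. Thus $\pi(z)$ is homologous there to the boundary of a simplex surrounding $0$. Its class in $\widetilde H_{n-2}(H\setminus\{0\})$ is therefore nonzero.

Since $\partial B$ minus any point is contractible, the support of $z$ must project onto all of $\partial B$. As $\pi$ is injective on $G$, this support equals $G$. Hence $G$ is compact, and the restriction of $h$ to $\partial B$ is continuous.

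Finally, let $w_k\in B$ tend to $w\in\partial B$. For large $k$, write $w_k=(1-t_k)b_k$ with $b_k\in\partial B$ and $t_k\ge0$. Then $b_k\to w$ and $t_k\to0$, so
$$h(w_k)\le(1-t_k)h(b_k)+t_kh(0)\to h(w).$$
Together with lower semicontinuity, this gives continuity at $w$. In the interior of $B$, continuity follows from convexity. By (1), $A$ satisfies (P).

*Step 5: (e) implies (a).* Suppose that (P) fails. By (1), there are $q\ne0$ and $w_k\to w$ with $h_q(w_k)\to s>h_q(w)$. A finite lower semicontinuous convex function is continuous along segments [14, Corollary 7.5.1], so we may take the $w_k$ in the interior of $B_q$. Then $x_k=w_k+h_q(w_k)q$ minimizes $\langle y_k,\cdot\rangle$ over $A$ for some unit vector $y_k$ with $\langle y_k,q\rangle>0$.

Assume $y_k\to y$. The point $x=w+sq=\lim x_k$ minimizes $\langle y,\cdot\rangle$ over $A$. Since $s>h_q(w)$, this forces $\langle y,q\rangle=0$. Choose a basis $u_1,\dots,u_{n-1}$ of $q^\perp$ whose sum is $y$, put $u_n=q$, and let
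$$C=\{c:\langle u_i,c\rangle\ge0,\ i=1,\dots,n\}.$$
For large $k$, all coordinates of $y_k$ in the basis $(u_i)$ are positive, so $x_k\in E(A|C)$. But $q\in C$, so $x\notin E(A|C)$. Hence (e) fails, and Theorem 3 is proved. ∎

## 3. Proof of Theorem 4

We first fix notation for this section and the next. For a convex body $A$, a vector $y\ne0$, and a cone $Y$, put
$$F(y)=\operatorname*{argmin}_{x\in A}\langle y,x\rangle,\qquad W(Y)=\bigcup_{y\in Y\setminus\{0\}}F(y).$$
Let $C\ne\{0\}$ be a pointed convex cone, and let $C^*=\{y:\langle y,c\rangle\ge0\text{ for all }c\in C\}$. By separation, $z-C$ meets $\operatorname{int}A$ whenever $z\in A\setminus W(C^*)$. No interior point of $A$ is efficient. Together with the definition of $C^*$, this gives
$$E(A|C)\subset W(C^*),\qquad A\cap(x-\overline C)\subset F(y)\ \text{ for }x\in F(y),\ y\in C^*\setminus\{0\}. \tag{5}$$
The cone $C^*$ is not a linear subspace, for otherwise $\overline C$, and hence $C$, would be one. Consequently, $C^*\cap\mathbb S^{n-1}$ is a cell.

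*Step 1: A family of bodies.* Write $\mathbb R^n=\mathbb R^{n-1}\times\mathbb R$, and call the direction $q=(0,1)$ vertical. Let $h:\mathbb S^{n-2}\to[0,1]$ be lower semicontinuous but not continuous. The convex hull of $\{(w,s):|w|=1,\ h(w)\le s\le1\}$ is compact. Its lower boundary is the graph of a convex lower semicontinuous extension $\widehat h$ of $h$ to the unit ball. Put
$$A=\Big\{(w,s):\ |w|\le1,\ \ \widehat h(w)-\sqrt{1-|w|^2}\le s\le2+\sqrt{1-|w|^2}\Big\}.$$
This convex body violates (P), by (1). Since the square root term is strictly concave, every segment in $\partial A$ is vertical.

For $C=\{0\}$, the efficient set is $A$. So let $C\ne\{0\}$ be a pointed convex cone and put $E=E(A|C)$. By (5), a point of $W(C^*)$ can only be dominated in a vertical direction. In particular, $E\ne\emptyset$.

*Step 2: If $C^*\not\subset q^\perp$, then $E$ is contractible.* Some element of $C^*$ does not vanish on $C$. Adding a small multiple of it to an element of $C^*\setminus q^\perp$, we obtain a functional $l\in C^*$ which vanishes neither at $q$ nor identically on $C$.

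For each $z\in A\setminus E$, there is $c\in C$ with
$$z-c\in A,\qquad l(c)>0. \tag{6}$$
Indeed, if $z\in W(C^*)$, every dominating vector $c$ is vertical, so $l(c)>0$. Otherwise, choose $c\in C$ with $z-c\in\operatorname{int}A$, and add to it a small element of $C$ at which $l$ is positive.

For $x\in E$ and $t\in[0,1]$, minimize the convex function $\rho(z)=\operatorname{dist}(z,x-\overline C)$ over the slice
$$\{z\in A:\ l(z)=(1-t)l(x)+t\min\nolimits_Al\}.$$
We claim that each minimizer $z$ is efficient. If not, take $c$ as in (6). The slice contains a point $z'=(1-\lambda)(z-c)+\lambda x$ with $0<\lambda\le1$, and
$$\rho(z')\le(1-\lambda)\rho(z-c)\le(1-\lambda)\rho(z).$$
Hence $\rho(z)=0$. By (5), the points $x$, $z$, and $z-c$ lie in one set $F(y)$, so $x-z$ and $c$ are vertical. Since $l(x-z)\ge0$, the vector $x-(z-c)$ is a positive multiple of $c$. This contradicts $x\in E$.

The minimizers thus form a convex subset of $\partial A$ on which $l$ is constant. As $l(q)\ne0$, there is only one, say $R(x,t)$. The nonempty parallel hyperplane slices of a compact convex set depend continuously on the level, so $R$ is continuous. We have $R(x,0)=x$, and $R(x,1)$ is the unique minimizer of $l$ on $A$. Therefore $R$ contracts $E$.

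*Step 3: The case $C^*\subset q^\perp$.* Let $\Omega=(-C^*)\cap\mathbb S^{n-2}$, which is a cell. By (5), there are three possibilities.

- If $-q\in C$, then $E=\Omega\times\{2\}$.
- If neither $q$ nor $-q$ belongs to $C$, then $E=\{(w,s):w\in\Omega,\ h(w)\le s\le2\}$.
- If $q\in C$, then $E$ is the graph of $h$ over $\Omega$.

The first two sets are contractible, so only the graph has to be considered.

For $n=3$, take $h(\cos\theta,\sin\theta)=\sin^2(1/\theta)$ for $0<|\theta|\le\pi$, and $h(1,0)=0$. Its graph over every closed arc is connected. This proves the second assertion of Theorem 4.

*Step 4: Choice of $h$ for $n\ge4$.* We refine the classical examples of discontinuous functions which are continuous on every line. Put $j=n-2$. Identify an open hemisphere of $\mathbb S^j$ with $\mathbb R^j$ by central projection, and write $B(p,r)$ for open balls in this chart. For $k\ge1$, put
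$$t_k=2^{-k},\qquad p_k=(t_k,t_k^2,\dots,t_k^j),\qquad r_k=t_k^{j+1}/10 .$$
The balls $B(p_k,2r_k)$ are disjoint and tend to $0$. The distance from $p_k$ to any fixed hyperplane is eventually at least a positive constant times $t_k^j$. So each hyperplane meets only finitely many of these balls. Define
$$h(w)=\min\Big\{1,\ \frac1k\log\frac{r_k}{|w-p_k|}\Big\}\quad\text{on }B(p_k,r_k),$$
with $h(p_k)=1$, and put $h=0$ elsewhere on $\mathbb S^j$. This function is lower semicontinuous, and $0$ is its only discontinuity.

If $0\notin\Omega$, or if $\Omega$ has empty interior in $\mathbb S^j$, then $h|_\Omega$ is continuous and its graph is a cell. Otherwise, the part of $\Omega$ in the closed unit ball of the chart is convex and contains a ball $B(o,r)$. Put $\kappa=r/32$.

A map from $\mathbb S^i$ into the graph, where $0\le i\le j-2$, is a map $f:\mathbb S^i\to\Omega$ for which $h\circ f$ is continuous. Let $\varepsilon_k$ be the supremum of $h$ on $f(\mathbb S^i)\cap B(p_k,r_k)$, taken as $0$ if this set is empty. Compactness of $\mathbb S^i$ and $h(0)=0$ give $\varepsilon_k\to0$. So, for large $k$, the map $f$ avoids $B(p_k,\rho_k)$, where $\rho_k=r_ke^{-k\varepsilon_k}$.

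Extend $f$ to a map $\Phi$ of the $(i+1)$-ball into the cell $\Omega$. For each large $k$, we alter $\Phi$ on the preimage of $B(p_k,\rho_k)$ so that it avoids $B(p_k,\kappa\rho_k)$.

If $B(p_k,\kappa\rho_k)\subset\Omega$, use $i+1<j$ to move $\Phi$ off $p_k$ inside this ball, and then push it radially onto the boundary of the ball.

If $B(p_k,\kappa\rho_k)\not\subset\Omega$, compose $\Phi$ with the map given on $\Omega\cap B(p_k,\rho_k)$ by
$$\psi(w)=w+\lambda(w)(o-w),\qquad \lambda(w)=\tfrac18\big(\rho_k-|w-p_k|\big),$$
and equal to the identity elsewhere. This map takes values in $\Omega$ and moves points by at most $\rho_k/4$. So $|\psi(w)-p_k|\ge\rho_k/4$ when $|w-p_k|\ge\rho_k/2$. For the other points $w$, we have $\lambda(w)\ge\rho_k/16$, and convexity gives $B(\psi(w),2\kappa\rho_k)\subset\Omega$. This again excludes $\psi(w)\in B(p_k,\kappa\rho_k)$.

These alterations take place on disjoint open sets missing $\mathbb S^i$. Their values stay in the disjoint balls $B(p_k,2r_k)$, and their sizes tend to $0$. So the new $\Phi$ is a continuous extension of $f$. For large $k$, its values in $B(p_k,r_k)$ satisfy
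$$h\le\varepsilon_k+k^{-1}\log(1/\kappa),$$
and the right side tends to $0$. Hence $h\circ\Phi$ is continuous. The graph is therefore $(n-4)$-connected, and Theorem 4 is proved. ∎

## 4. Proof of Theorem 5

If $A$ is smooth and strictly convex, then $F$ is a homeomorphism of $\mathbb S^{n-1}$ onto $\partial A$. For $C\ne\{0\}$, (5) gives $E(A|C)=F(C^*\cap\mathbb S^{n-1})$, which is a cell. So is $E(A|\{0\})=A$.

Conversely, suppose that all efficient sets are cells. Then $A$ satisfies (P), by Theorem 3. For a closed pointed convex cone $Y\ne\{0\}$, separation gives $W(Y)=E(A\,|\,\{0\}\cup\operatorname{int}Y^*)$. Hence every such $W(Y)$ is a cell.

*Step 1: Each $F(y_0)$ has dimension $0$ or $n-1$.* Suppose that $F(y_0)$ is not a point. Take $x$ in its relative interior and $q\ne0$ with $x\pm2q\in F(y_0)$. By (P), $x'\pm q\in A$ for all $x'\in A$ near $x$. For such points, $x'\in F(y)$ implies $y\perp q$.

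Let $G$ be the graph of $h_q$ over a closed $(n-1)$-ball in the interior of $B_q$. The unit vectors $y$ with $F(y)\cap G\ne\emptyset$ form a compact set on which $\langle y,q\rangle>0$. Together with $y_0$, they generate a closed pointed convex cone $Y$ with $Y\cap q^\perp=\mathbb R_+y_0$. The cell $W(Y)$ contains the $(n-1)$-cell $G$, and it coincides with $F(y_0)$ near $x$. Hence $\dim F(y_0)=n-1$.

*Step 2: Strict convexity.* Suppose that $\dim F(y_0)=n-1$. There are at most countably many faces of this dimension. Since $n\ge3$, we can choose $y_1$ near $-y_0$, linearly independent of $y_0$, such that $F(y_1)\cap F(y_0)=\emptyset$ and none of the faces $F(y_1+ty_0)$, $t\ge0$, has dimension $n-1$. By Step 1, these faces are points.

Let $Y$ be the convex cone generated by $y_0$ and $y_1$. The cell $W(Y)$ has dimension at least $2$, and $O=W(Y)\setminus F(y_0)$ is a nonempty open subset of it. Let $z,z'\in O$ satisfy $\langle y_0,z\rangle=\langle y_0,z'\rangle$. Each of them minimizes a functional of the form $y_1+ty_0$, so $\langle y_1,z\rangle=\langle y_1,z'\rangle$. They therefore lie in the same one-point face, and $z=z'$. Thus $\langle y_0,\cdot\rangle$ is a continuous injection of $O$ into $\mathbb R$, which is impossible.

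Consequently, $A$ is strictly convex, and $F$ is single-valued and continuous.

*Step 3: Smoothness.* Suppose that $F(y_0)=F(y_1)=x$ with $y_0,y_1$ linearly independent. Project $A$ orthogonally onto a three-dimensional subspace $L$ containing $y_0$ and $y_1$. The image is strictly convex. For closed cones $Y\subset L$, the projection maps $W(Y)$ homeomorphically onto the corresponding set for the image. So we may assume $n=3$.

Let $q\ne0$ be orthogonal to $y_0$ and $y_1$. By strict convexity, $x$ lies on the graph of $h_q$. This function is continuous, and it is differentiable at a dense set of interior points of $B_q$. Hence there are points $z\ne x$ of $\partial A$, arbitrarily near $x$, with a unique inner unit normal $y$, and such that $\langle y,q\rangle>0$. Take $|z-x|$ smaller than the minimal width of $A$. Then $F(-y)\ne x$. So
$$y'=-y+t(y_0+y_1)$$
satisfies $F(y')\ne x$ for some small $t>0$.

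Let $Y$ be the convex cone generated by $y'$ and a small closed ball around $y$. It is closed and pointed. Since $y+y'=t(y_0+y_1)$, we have $Y\cap q^\perp\subset\mathbb R_+y_0+\mathbb R_+y_1$ if the ball is small enough. Put $Y^\pm=\{u\in Y:\pm\langle u,q\rangle\ge0\}$.

The compact sets $W(Y^+)$ and $W(Y^-)$ cover $W(Y)$, and each contains a point other than $x$. They meet only at $x$. Indeed, if $F(u^+)=F(u^-)$ with $u^\pm\in Y^\pm\setminus\{0\}$, then $F$ is constant on the segment $[u^+,u^-]$, and this segment contains a nonzero vector of $Y\cap q^\perp$.

Thus $x$ separates the cell $W(Y)$, which must then be an arc. On the other hand, the inner unit normals at boundary points near $z$ are close to $y$. So $W(Y)$ contains a neighborhood of $z$ in the surface $\partial A$. This contradiction proves Theorem 5. ∎

## 5. Concluding Remarks

By Theorem 2, contractibility for closed cones with nonempty interior says nothing about $A$. The cones $C_I$ which detect a failure of (P) all have a line in their closure. They belong to the class singled out in [13], and they have a simple meaning: weak efficiency for at most $n-1$ linear criteria, with ties broken along one direction. For each direction $q$, only $2^n-2$ of them have to be tested.

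Theorems 3–5 concern compact sets. The positive part extends to closed convex sets satisfying (P) under the section condition of [7], namely that $A\cap(a-\overline C)$ is bounded for some $a\in A$. Under this condition, no nonzero recession direction of $A$ lies in $-\overline C$. So there are finitely many $y_i\in C^*$ for which all sets $A_R=\{x\in A:\langle y_i,x\rangle\le R\text{ for all }i\}$ are compact. These sets satisfy (P), and $E(A_R|C)=E(A|C)\cap A_R$. Hence $E(A|C)$ is closed and locally contractible, and all its homotopy groups vanish. Being finite-dimensional, it is a retract of $A$ [5].

We have not characterized the unbounded sets for which this conclusion holds under the weaker section condition of Theorem 1. Nor have we characterized the convex bodies whose efficient sets are merely connected for all pointed cones. By Theorem 4, they form a strictly larger class than the bodies satisfying (P) in every dimension $n\ge3$.

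## References

1. K. J. Arrow, E. W. Barankin, and D. Blackwell, Admissible points of convex sets. In *Contributions to the Theory of Games II*, Princeton University Press, 1953, 87–91.
2. M. V. Balashov, On the P-property of compact convex sets, *Math. Notes* **71** (2002) 295–304.
3. M. V. Balashov and D. Repovš, On the splitting problem for selections, *J. Math. Anal. Appl.* **355** (2009) 277–287.
4. B. Bank, J. Guddat, D. Klatte, B. Kummer, and K. Tammer, *Non-Linear Parametric Optimization*, Akademie-Verlag, Berlin, 1982.
5. K. Borsuk, *Theory of Retracts*, PWN, Warsaw, 1967.
6. V. T. Hieu, A connectedness result for convex polynomial multi-objective optimization without boundedness, arXiv:2610.01029 (2026).
7. N. Q. Huy, Topology of the efficient sets of convex sets in $\mathbb R^2$, *Vietnam J. Math.* **31** (2003) 45–55.
8. N. Q. Huy, T. D. Phuong, and N. D. Yen, On the contractibility of the efficient and weakly efficient sets in $\mathbb R^2$. In *Equilibrium Problems and Variational Models*, Kluwer, 2002, 289–303.
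9. D. T. Luc, Structure of the efficient point set, *Proc. Amer. Math. Soc.* **95** (1985) 433–440.
10. E. K. Makarov and N. N. Rachkovski, Efficient sets of convex compacta are arcwise connected, *J. Optim. Theory Appl.* **110** (2001) 159–172.
11. J. R. Munkres, *Elements of Algebraic Topology*, Addison-Wesley, 1984.
12. B. Peleg, Topological properties of the efficient point set, *Proc. Amer. Math. Soc.* **35** (1972) 531–536.
13. H. X. Phu, On efficient sets in $\mathbb R^2$, *Vietnam J. Math.* **33** (2005) 463–468.
14. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
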